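# Lower Bounds for Newton Scaling of 0–1 Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix scaling multiplies the rows and columns of a nonnegative matrix by positive factors to make it nearly doubly stochastic. Fürer proposed to find the logarithms of the factors by a damped Newton method, as a route to parallel bipartite matching. He proved local quadratic convergence for exactly scalable matrices. He conjectured that on every $n\times n$ 0–1 matrix with positive permanent, the time to reach error $\epsilon$ is polylogarithmic in $n$ and polynomial in $1/\epsilon$.

We disprove this conjecture and show that a different line search cannot repair it. Call a run *bounded* if no entry ever exceeds $\exp(\ln^2 n)$. All runs of Fürer's algorithm are bounded. We construct 0–1 matrices with positive permanent on which every bounded run with step sizes in $(0,1]$ needs $n/(\log n)^{O(1)}$ iterations to reach error $1/n$. Up to polylogarithmic factors, this is the linear barrier that the method was designed to overcome. At constant error, we prove a lower bound of $\Omega(n^{1/4}/\log^2 n)$ for bounded runs with arbitrary positive step sizes, and of $\Omega(n^{1/7})$ for all runs with step sizes in $(0,1]$. The bounds hold in exact arithmetic, even if the step sizes are chosen with hindsight.

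## 1 Introduction

The permanent of an $n\times n$ 0–1 matrix counts the perfect matchings of the associated bipartite graph. It is positive exactly when multiplying rows and columns by positive factors can bring the matrix arbitrarily close to a doubly stochastic one. The largest deviation of a row or column sum from 1 is called the *error* of such a scaling.

Linial, Samorodnitsky and Wigderson [11] observed that an error of order $1/n$ already certifies a perfect matching. Hence a scaling algorithm with polylogarithmically many parallel iterations would decide bipartite matching in NC. Their algorithm and the older one of Sinkhorn [14] do not have this property. Fürer [7] showed that both need a linear number of iterations on a bidiagonal matrix, because an iteration passes information only between neighboring rows and columns.

He therefore proposed a global algorithm, namely Newton's method on the logarithms of the factors, with step halving. Each iteration solves one linear system, and the bidiagonal matrix is no longer an obstacle. He proved local quadratic convergence for exactly scalable matrices. His Main Conjecture asserts that the algorithm reaches error $\epsilon$ in time polylogarithmic in $n$ and polynomial in $1/\epsilon$ on all 0–1 matrices with positive permanent. He knew that tiny entries can force short steps, but conjectured that this does not happen when the input is a 0–1 matrix.

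Newton-type methods have since become a standard tool for scaling [3, 9]. Cohen, Mądry, Tsipras and Vladu [6] and Allen-Zhu, Li, Oliveira and Wigderson [2] analyzed versions in which every step is confined to a box. Their iteration bounds grow with the logarithm of the largest factor needed, which can be linear in $n$ for 0–1 matrices. For symmetric M-matrices, whose off-diagonal entries are nonpositive, Liu, Sidford and Tu [12] recently showed that polylogarithmically many Newton steps suffice.

Bipartite matching itself is now known to be in NC, by an algebraic algorithm of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [4], see also [10]. That algorithm computes the rank of a matrix much larger than the input. A Newton step needs only a diagonally dominant system of the size of the input, and such systems can be solved to high accuracy in nearly linear work and polylogarithmic depth [13]. Thus a fast global convergence theorem for Newton scaling would still be of great value.

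We show that there is no such theorem for this method. Theorem 2.1 gives polynomial lower bounds at constant error, and so refutes the Main Conjecture as stated. Theorem 3.1 treats the error $1/n$ that matters for matching. It shows that $n/(\log n)^{O(1)}$ iterations are needed for every sequence of step sizes in $(0,1]$ that keeps the entries below $\exp(\ln^2 n)$. During these iterations, Fürer's early test for a perfect matching fails as well.

Both proofs rest on one phenomenon. The algorithm itself makes some entries exponentially small, and later has to bring them back. The linear system hardly notices a tiny entry, so a long step makes that entry explode. We arrange for many entries to come back at different moments.

Slow convergence of Newton's method is known for specially designed convex functions [8], and of path-following methods for linear programs with huge coefficients [1]. Here neither the function nor the numbers can be chosen, only a graph. We know of no earlier polynomial lower bound for Newton scaling of 0–1 matrices. We use the standard reading of the Newton equations as an electrical network, as in [5]. The identity behind Lemma 3.2 is Tellegen's theorem for that network.

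## 2 Newton's Algorithm and the Main Conjecture

As in [7], we work with symmetric matrices and use the same factor $e^{z_i}$ for row $i$ and column $i$. We view the input as a graph whose loops are the ones on the diagonal. The current entry of an edge is $a_{ij}=e^{z_i+z_j}$, and we call $z_i$ the *potential* of vertex $i$. Figure 1 shows the method.

> 1. Start with $z=0$.
> 2. Find $s$ such that the *linear approximation* $\tilde a_{ij}=a_{ij}(1+\sigma_{ij})$, where $\sigma_{ij}=s_i+s_j$, has all row sums equal to 1.
> 3. Choose a step size $\alpha>0$, replace $z$ by $z+\alpha s$, and go to 2.

Figure 1: Newton scaling

Fürer's Algorithm $\mathcal A$ takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ that reduces the error. Its first step is an assumption on the input, which 0–1 matrices with positive permanent satisfy. Its other steps are tests that do not change the iterates. One of them reports a perfect matching when the linear approximation is nonnegative.

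A *run* is given by any sequence of step sizes. It is *bounded* if no entry exceeds
$$U=\exp(\ln^2 n).$$
For large $n$, a run is bounded if it never increases the error, or another $\ell_p$ norm of the deviations of the row sums. The same holds if it never increases the convex objective $\frac12\sum a_{ij}-\sum z_i$. Indeed, this objective starts below $n^2$, and for a positive permanent it is at least $\frac12(\mu-n\ln\mu)$, where $\mu$ is the largest entry.

A prime denotes the value at the next iterate. The *time* $\tau$ of an iterate is the sum of the preceding step sizes. Each of our graphs has a loop in every component. Hence $s$ is unique, and the iterates are invariant under automorphisms. Every entry, and also the total weight of any set of equivalent entries, is updated by
$$a'=a\exp\bigl(\alpha(\tilde a/a-1)\bigr)\ \ge\ (1-\alpha)a+\alpha\tilde a. \tag{2.1}$$

Fürer also suggested adding $g(\alpha s_i)$ to $z_i$ instead of $\alpha s_i$, for an odd nondecreasing function $g$ of logarithmic growth. This variant is easily seen to be slow.

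**Example.** Take a path with vertices $0,\dots,2m$ and a loop at 0, and count the loop as edge 0. The linear approximation is always 1 on the even edges and 0 on the odd edges. So the even entries stay at 1, and $s_{2i}=-s_{2i-1}=i$. Error $\frac12$ requires $z_{2m}\ge m\ln 2$. With $\alpha\le1$ this takes at least $m\ln 2/g(m)=\Omega(n/\log n)$ iterations.

From now on we consider only $g(s)=s$, the case treated in [7].

Let $1\le\lambda\le K$ be integers, and let $N=CK^2$ for a sufficiently large even constant $C$. The *block* $B_\lambda$ is the following graph. It has a *hub* with a loop and a neighbor of degree 1. There are $N$ *legs* attached to the hub, each consisting of two paths.

- The inner path has $2(K-\lambda)+1$ edges. It leads from the hub to a vertex that has an extra neighbor of degree 1.
- The outer path continues from that vertex. It has $2K+1$ edges and ends at a vertex with a loop.

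In both paths we number the edges from 1. Finally we group the legs in pairs. Within a pair, the two copies of each even outer edge are replaced by a complete bipartite graph $K_{2,2}$. The edges at vertices of degree 1, the even edges and the end loops contain a perfect matching, so the permanent is positive.

Let $J$ be the linear approximation of the loop at the hub. The row equations determine all other values. Odd edges get $\pm J/N$. Even edges and end loops get $1\pm J/N$, where the two edges of a $K_{2,2}$ at a vertex are counted together.

Setting $J=0$ defines the *ideal* evolution. In it, odd edges have entry $e^{-\tau}$, edges of a $K_{2,2}$ have entry $e^{-u}$, and the other entries of a leg are 1. Here $u$ starts at 0 and
$$u'=u+\alpha\nu,\qquad \nu=1-e^u/2 .$$
The alternating sum of logarithms along a leg shows that the ideal potential of the hub is
$$y_\lambda=\lambda\tau-Ku .$$
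While all steps are at most 1, we have $0\le u<\ln2$, and $\nu\in(0,\frac12]$ decreases. Also $\nu\ge\frac13$ for $\tau\le\frac12$, so
$$u\ge\tfrac13\min(\tau,\tfrac12). \tag{2.2}$$
For $\lambda<K/2$, the value $y_\lambda$ first falls and later rises through 0.

**LEMMA 2.1.** *Consider an iterate with $\tau\le7$, reached by steps of size at most 1, such that $y_\lambda\le1$ at all earlier iterates. Then the hub of $B_\lambda$ has row sum greater than 2, and its potential is within 1 of $y_\lambda$. If $y_\lambda\le 1$ at this iterate too, then the value of $s$ at the hub is within 1 of $\lambda-K\nu$.*

*Proof.* We show by induction that the logarithms of the leg entries are within $O(K/N)$ of their ideal values, with a constant independent of $C$. Suppose that so far they are within $1/(10K)$, and that $y_\lambda\le1$. Then the leg entries are at least $e^{-8}$, and the loop at the hub is at most $e^4$.

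Since $s_{\rm hub}$ is an alternating sum of the $\sigma$ along a leg, $s_{\rm hub}=O(K)(1+|J|/N)$. Together with $|J|\le e^4(1+2|s_{\rm hub}|)$, this gives $J=O(K)$. Therefore, if a logarithm is off by $\xi$, the corresponding $\sigma$ is off by $O(|\xi|+K/N)$. Over a time of at most 7, Gronwall's inequality gives $\xi=O(K/N)$, which closes the induction for large $C$.

Summing over the $O(K)$ edges of a leg, the potential and the value of $s$ at the hub are off by $O(K^2/N)\le1$. The row sum of the hub is at least $Ne^{-8}>2$. □

**THEOREM 2.1.** *For every large $n$, there are symmetric $n\times n$ 0–1 matrices $A_1$ and $A_2$, with positive permanent and $O(n)$ ones, such that the following holds.*

*(a) Every bounded run on $A_1$, with arbitrary positive step sizes, needs $\Omega(n^{1/4}/\log^2n)$ iterations to reach error at most 1.*

*(b) Every run on $A_2$ with step sizes in $(0,1]$ needs $\Omega(n^{1/7})$ iterations to reach error at most 1.*

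*In particular, the Main Conjecture of [7] is false.*

*Proof.* Let $K=16kH$, with integers $k,H$ chosen below. Take the disjoint union of the blocks $B_\lambda$ for $\lambda=2H,4H,\dots,K$. It has $O(k^4H^3)$ vertices and edges. We pad it with isolated loops.

Assume first that all steps taken at times $\tau\le6$ are at most 1. Consider the $k$ blocks with $K/8<\lambda\le K/4$. Such a block *fires* at the first iterate with $y_\lambda>0$. Before this iterate $\tau<8\ln2<6$, and at this iterate $\frac12<\tau<7$, by (2.2). By Lemma 2.1, the error exceeds 1 until all $k$ blocks have fired.

If no two of them fire at the same iterate, at least $k$ iterations are needed. If $\lambda_1<\lambda_2$ fire together, then $y_{\lambda_2}>2H\tau>H$. In that case some entry is at least $e^{2H-2}$.

For (b), take $H=k=\Theta(n^{1/7})$. Let $T$ be the sum of all entries. By convexity, $T'\ge T\exp(\alpha(n/T-1))\ge T/e$. After an entry has reached $e^{2k-2}$, we therefore have $T>2n$ for $k$ more iterations. In both cases at least $k$ iterations are needed.

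For (a), take $H=\lceil\ln^2n\rceil$ and $k=\Theta\bigl((n/H^3)^{1/4}\bigr)$. A bounded run cannot have an entry $e^{2H-2}$. It remains to justify the assumption on the steps.

Suppose that the first step with $\alpha>1$ is taken at a time $\tau\le6$. Then $u\ge\tau/36$ by (2.2), so $y_{2H}\le0$. Let $\lambda$ be the largest index of a block with $y_\lambda\le1$. The slopes $\lambda-K\nu$ increase along the run, so $y_\lambda\le1$ at all earlier iterates too. We claim that
$$y_\lambda\ge-12H\qquad\text{and}\qquad\lambda-K\nu\ge20H .$$
This is clear if $\lambda=K$. Otherwise $y_\lambda+2H\tau>1$, which gives the first inequality and $\tau>0$. Summing over the earlier steps $i$, and using $\alpha_i\ge2(u_{i+1}-u_i)$ and $\nu_i-\nu\ge(u-u_i)/2$, we get
$$u-\tau\nu=\sum_i\alpha_i(\nu_i-\nu)\ge\sum_i(u_{i+1}-u_i)(u-u_i)\ge\frac{u^2}2\ge\frac{\tau^2}{2592}.$$
Hence, as $k$ is much larger than $H$,
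$$\lambda-K\nu>\frac{K\tau}{2592}+\frac1\tau-2H\ge\frac{\sqrt K}{26}-2H\ge20H .$$
By Lemma 2.1, the step raises the potential of the hub to at least $H$. Its loop then exceeds $U$, a contradiction. □

## 3 A Nearly Linear Lower Bound

In Section 2, every returning entry has a large block of its own. To get close to a linear bound, we let $k$ small gadgets, called *sensors*, share two long paths $X$ and $Y$. The sensors compare the potential of one vertex of $Y$, the *pointer*, with the potentials of $k$ vertices of $X$, the *taps*. The pointer has to pass all taps, and it can pass only one per iteration.

The difficulty is that all entries start at 1, so the sensors initially disturb the paths. We use two cliques to keep the potentials flat until the sensors have faded. The clique of $X$ lets go first, and the taps spread out. Then the clique of $Y$ lets go, and the pointer starts to rise.

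Throughout this section the run is bounded and all step sizes lie in $(0,1]$. Asymptotic notation refers to $k\to\infty$ and is uniform over such runs.

**The matrix.** Put
$$\Lambda=\lceil\ln k\rceil,\qquad b=\Lambda^5,\qquad\delta=1/b,\qquad L=2kb^6,\qquad K=4\delta L .$$
Each of $X$ and $Y$ has vertices $0,\dots,L$. Edge $j$ joins $j-1$ and $j$, and edge 0 is a loop at 0. The pointer is vertex $K$ of $Y$. The taps are the vertices $2b^3(k+1),\,2b^3(k+2),\dots,4kb^3$ of $X$. They lie in $(\delta^3L,2\delta^3L]$.

For each tap we add a sensor. This is a new vertex adjacent to the tap, to the pointer, and to a new vertex of degree 1. We take $2b^4$ disjoint copies of the graph built so far.

Assign the parameters $\beta=\delta^2$, $r=L$ to $X$, and $\beta=\delta^4$, $r=b^6L$ to $Y$. For each of the two paths, add a set $Q$ of $r$ vertices and a set $R$ of $r-(1-2\beta)b^4$ vertices. Join every vertex of $Q$ to all of $Q$ (itself included), to all of $R$, and to vertex $L$ in all copies of the path.

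There are at most $b^7L$ vertices. We pad with isolated loops to any size $n$ with $b^7L\le n\le k^2$. Thus $\ln U=O(\Lambda^2)$.

The permanent is positive, because the graph supports a doubly stochastic matrix. To obtain one, put $\frac12+(-1)^j\beta$ on edge $j$ of each path. Spread $\frac12-\beta$ evenly from each vertex $L$ over $Q$, and spread 1 from each vertex of $R$ over $Q$. Match each sensor to its neighbor of degree 1.

**The equations.** All copies behave alike, so we look at one of them. For a sensor, let $p$ and $q$ be its entries at the pointer and at the tap. Put
$$h=z_{\rm tap}-z_{\rm pointer}=\ln(q/p),\qquad\Delta=s_{\rm tap}-s_{\rm pointer},\qquad c=\frac{pq}{p+q}.$$
Its third entry stays at 1, so $\tilde p+\tilde q=0$. Therefore
$$\tilde q=-\tilde p=c\Delta,\qquad\sigma_p=-1-\frac{q\Delta}{p+q},\qquad\sigma_q=-1+\frac{p\Delta}{p+q}. \tag{3.1}$$

On a path, let $a_j$ be the entry of edge $j$, and define its *current* $f_j$ by $\tilde a_j=\frac12+(-1)^jf_j$. Let $f=f_L$. Let $J_i$ be the sum of the linear approximations of the sensor entries at vertex $i$. The row equations say that
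$$f_j=f-\sum_{i\ge j}J_i . \tag{3.2}$$
Let $\sum'$ denote a sum in which the term of a loop is halved. For even $i$,
$$z_i=\sum\nolimits'_{j\le i}(-1)^j\ln a_j,\qquad s_i=\sum\nolimits'_{j\le i}(-1)^j\sigma_j . \tag{3.3}$$
We call the edges $j>K$ *upper* edges. They all carry the current $f$. So the even ones share an entry $a_+$, and the odd ones share an entry $a_-$. We write $\varphi=\ln(a_+/a_-)$ and $d=\sigma_+-\sigma_-$, so that $\varphi'=\varphi+\alpha d$.

Let $F$ be the total weight between vertex $L$ and $Q$. Let $w$ be the sum of the $r^2$ entries inside $Q$, divided by $2b^4$. The row equations give $\tilde F=\frac12-f$ and $\tilde w=f-\beta$. Eliminating the value of $s$ on $Q$ yields
$$s_L=\frac{\frac12-f}{F}-\frac12+\frac{\beta-f}{2w},\qquad\ln w'=\ln w-\alpha-\alpha\,\frac{\beta-f}{w}. \tag{3.4}$$
Each induction below shows that $f=o(1)$. By (2.1) we then have $F\ge\frac14$ at the next iterate, and we use this without further mention. Subscripts $X$ and $Y$ indicate the path when necessary.

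Finally, if $a$, $\tilde a$ and $m$ are all $\frac12+o(1)$, then expanding (2.1) gives
$$|a'-m|\le(1-\alpha/2)\,|a-m|+2\alpha\,|\tilde a-m| . \tag{3.5}$$

The first lemma limits the speed of the pointer. It needs no assumption about the paths.

**LEMMA 3.1.** *If a step takes a sensor from $h\ge0$ to $h'<0$, then $|h'|\le2(\ln U+\tau'+1)$.*

*Proof.* Since $\tilde p+\tilde q=0$, convexity gives $p'+q'\ge(p+q)e^{-\alpha}$ in every step. Hence $q\ge(p+q)/2\ge e^{-\tau}$. Let $\theta=q/(p+q)\ge\frac12$. By (3.1) and $\alpha\Delta=h'-h$,
$$\ln p'=\ln q-\alpha-(1-\theta)h+\theta|h'|\ \ge\ -\tau'-1+|h'|/2 ,$$
because $(1-\theta)h=h/(1+e^h)\le1$. Now use $p'\le U$. □

The next lemma says that sensors can only dissipate energy, however large their entries are. Choose for each path a reference current $f^*\in\{0,\beta\}$, and put $m_j=\frac12+(-1)^jf^*$. Let $\gamma\in[1,2]$ be a number, common to both paths, that is updated by $\gamma'=\gamma\exp(\alpha(1/\gamma-1))$. It stays in $[1,2]$. Define
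$$\xi_j=\ln\frac{a_j}{\gamma m_j},\qquad\eta_j=\sigma_j-\Bigl(\frac1\gamma-1\Bigr),\qquad E^2=\frac1L+\sum\nolimits' m_j\bigl(e^{\xi_j}-1-\xi_j\bigr).$$
Here sums and Euclidean norms run over the edges of both paths. Note that $\xi'=\xi+\alpha\eta$.

**LEMMA 3.2.** *Suppose that all $|\xi_j|\le1$, and that $w\ge1$ on each path with $f^*=0$. Then $\|\xi\|$, $\|\eta\|$ and $\|\tilde a-m\|$ are $O(E)$. If moreover all $|\eta_j|\le1$, then $E'\le E+O(\alpha/\sqrt L)$.*

*Proof.* We have
$$(-1)^j(f_j-f^*)=\tilde a_j-m_j=a_j\eta_j+m_j(e^{\xi_j}-1).$$
Multiply by $\eta_j$ and sum. With $t_i=s_i-\frac12(1/\gamma-1)$, equations (3.1)–(3.3) give
$$W:=\sum\nolimits' a_j\eta_j^2+\sum\nolimits' m_j(e^{\xi_j}-1)\eta_j=\sum_{\rm paths}(f-f^*)\,t_L-\sum_{\rm sensors}c\Delta^2 .$$
By (3.4) and the assumption on $w$,
$$t_L=O(1)-\Bigl(\frac1F+\frac1{2w}\Bigr)(f-f^*).$$
So $W\le O(1)\sum_{\rm paths}|f-f^*|$. At least $L/2$ edges of a path carry the current $f$. Thus
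$$|f-f^*|=O(\|\tilde a-m\|/\sqrt L)=O\bigl((\|\eta\|+\|\xi\|)/\sqrt L\bigr).$$
All $a_j$ are bounded above and below by positive constants, and $\|\xi\|=O(E)$. It follows that $\|\eta\|^2\le O(\|\xi\|\|\eta\|)+O((\|\eta\|+\|\xi\|)/\sqrt L)$. This proves the norm bounds, and also $W\le O(E/\sqrt L)$.

For $|x|\le1$ we have $e^x-1-x\le x^2$. Using $m_je^{\xi_j}\le a_j$ and $\alpha\le1$, we obtain
$$E'^2-E^2=\sum\nolimits' m_je^{\xi_j}\bigl(e^{\alpha\eta_j}-1-\alpha\eta_j\bigr)+\alpha\sum\nolimits' m_j(e^{\xi_j}-1)\eta_j\le\alpha W .$$
The bound on $E'$ follows. □

Under the assumptions of the lemma, $f-f^*$ and the $\xi_j$ of the upper edges are $O(E/\sqrt L)$. By (3.3) and the Cauchy–Schwarz inequality, for even $i\le K$,
$$s_i=\tfrac12(1/\gamma-1)+O(\sqrt{\delta L}\,E). \tag{3.6}$$

Call a path *released* if $\varphi>2\beta$. Call a quantity *negligible* if it is $O(L^{-10})$.

**LEMMA 3.3.** *Consider consecutive iterates at which one path satisfies $a_\pm=\frac12+O(\beta)$, $f=O(\beta)$ and $s_K,z_K=o(\beta L)$.*

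*(a) If the path is not released, then $f<\beta$.*

*(b) If it is released, then $f-\beta$ is negligible, and it is released at the next iterate.*

*(c) It is released within time $\max(\ln w,0)+\ln(\Lambda/\beta)+O(1)$, where $w$ is taken at the first of these iterates.*

*Proof.* The assumptions give $d=4f-\varphi+o(\beta)$ and $s_L=s_K+(L-K)d/2$. Substituting into (3.4) and solving for $f$, we find
$$\beta-f=\frac{wL}{1+4wL}\bigl(4\beta-\varphi+o(\beta)\bigr).$$
Also $e^{z_L+z_Q}=F/r$ lies between $1/(4r)$ and $U$. Hence
$$\ln w=-2z_L+O(\Lambda^2)=-L\bigl(\varphi+o(\beta)\bigr).$$
The first formula gives (a). If $\varphi>2\beta$, then $w\le e^{-\beta L}$, so $f-\beta$ is negligible. Then $\varphi'=(1-\alpha)\varphi+\alpha(4\beta+o(\beta))>2\beta$. This is (b).

Before the release, (3.4) shows that $\ln w$ decreases at a rate of at least $1+\frac\beta5\min(L,1/w)$ per unit of time. So $w\le\beta/(10\Lambda)$ after time $\max(\ln w,0)+\ln(\Lambda/\beta)+O(1)$. The rate is then at least $2\Lambda$, and $w\le1/L$ after a further time $O(1)$. From there on the rate is at least $\beta L/5$. After another time $O(1)$ we would have $\ln w\le-3\beta L$, which is impossible while $\varphi\le2\beta$. □

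We now divide the run into three phases. The *first phase* ends at the first iterate with $w_X<1$.

**LEMMA 3.4.** *During the first phase, $\tau=O(\Lambda)$, $z_{\rm pointer}=O(1)$ and $f_Y=o(\delta^4)$. At its end, $w_Y\ge b^{12}/10$, every sensor has $p=O(b^4/L^2)$, and $\sum\ln^2(2a_j)=O(\Lambda^2/L)$.*

*Proof.* Apply Lemma 3.2 with $f^*=0$ on both paths and $\gamma=2$ initially, so that $\xi=0$. As long as $\tau\le3\Lambda$ and $w_X,w_Y\ge1$, induction gives $E=O(\Lambda/\sqrt L)$. Hence $f=O(\Lambda/L)$ and $z_{\rm pointer}=O(1)$.

By (3.4), both $\ln w_X$ and $\ln w_Y$ decrease at rate $1+O(\delta^2)$. Initially $w_X=L^2/(2b^4)$ and $w_Y=b^{12}w_X$. So the phase ends before time $3\Lambda$, with $e^{-\tau}=O(b^4/L^2)$ and $w_Y\ge b^{12}/10$.

By (3.6), $\Delta=O(\sqrt\delta\,\Lambda)=O(\Lambda^{-3/2})$. So (3.1) gives $p=O(e^{-\tau})$. Finally $\ln\gamma'\le(1-0.7\alpha)\ln\gamma$, so at the end $\ln\gamma\le e^{-0.7\tau}\le1/L$. Together with the bound on $E$, this gives the last claim. □

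The *second phase* starts there and ends at the first iterate at which a further time $10\ln b$ has passed. From now on we take $\gamma=1$.

**LEMMA 3.5.** *During the second phase, $f_Y=o(\delta^4)$ and the entries of $Y$ are $\frac12+O(\delta^{9/2})$. At its end, edge $j$ of $X$ has the entry $\frac12+(-1)^j\delta^2+O(\delta^{9/2})$.*

*Proof.* Use Lemma 3.2 with $f^*=\beta$ on $X$ and $f^*=0$ on $Y$. We prove by induction that the path entries are $\frac12+O(\delta^2)$, that $E=O(\delta^2\sqrt L)$, that $w_Y\ge1$, and that all $p=O(b^4/L^2)$.

Given these bounds, $f=O(\delta^2)$ on both paths, and $\Delta=O(\delta^{5/2}L)$ by (3.6). Since $c\le p$ and $k=\delta^6L/2$, the total sensor current is
$$S=\sum_{\rm sensors}|c\Delta|=O(\delta^{9/2}).$$
So all currents are $O(\delta^2)$. By (3.5) and Lemma 3.2, the bounds on the entries and on $E$ persist. By (3.4), $w_Y$ loses at most a factor $b^{11}$ during the phase. Lemma 3.3 applies to $X$. It remains to show that no $p$ grows.

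For an edge $j\le K$, let $\zeta_j=\ln(a_j/a_\pm)$ compare it with the upper edges of the same path and parity. Their linear approximations differ by at most $S$. Hence (2.1) gives
$$\sigma_j-\sigma_\pm=O(|\zeta_j|+S),\qquad|\zeta_j'|\le|\zeta_j|+O(\alpha S).$$
Put
$$D=\sum|\zeta_j|+K|\varphi_Y|,\qquad\omega=D+KS+\delta,\qquad u=\delta^3L\varphi_X,\qquad v=\delta^3Ld_X ,$$
where the sum runs over both paths. Thus $u'=u+\alpha v$. By Lemma 3.4, $D$ and $u$ are $o(1)$ when the phase starts.

By (3.3), $s_i=id/2+O(\omega)$ for all even $i$. On $Y$, (3.4) gives $s_L=O(1)$. Therefore $d_Y=O((1+\omega)/L)$ and $Kd_Y=O(\delta+\delta\omega)$. For the tap $i$, with $\lambda=i/(2\delta^3L)\in(\frac12,1]$, we get
$$h=\lambda u+O(D+\delta),\qquad\Delta=\lambda v+O(\omega).$$
Since $Kkp=O(\delta^3)$, we have $KS=O(\delta^3)(|v|+\omega)$. It follows that
$$\omega=O(D+\delta^3|v|+\delta),\qquad D'\le D+O(\alpha)(\delta^3|v|+\delta D+\delta).$$
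Let $\bar D$ be the maximum of $D$ in this phase up to and including the next iterate. The phase lasts for a time $O(\ln b)=o(1/\delta)$. Summing over its steps so far gives
$$\bar D\le o(1)+O(\delta^3)\sum\alpha|v| . \tag{3.7}$$
As $v=O(\delta^5L)$, this implies in particular that $\bar D$ and $\omega$ are $O(\delta^7L)$.

We claim that every sensor has $\Delta\ge-1$ or $h'\ge b/3$. If $X$ is released at the next iterate, then $h'\ge\delta^5L-O(\delta^7L)$, and the claim holds.

Otherwise $f_X<\beta$ in all steps so far, by Lemma 3.3. Then (3.4) gives $s_L\ge-O(1)$ on $X$, and so $v\ge-O(\delta^3)(1+D)$ in each of these steps. Hence $\sum\alpha|v|\le u'+o(1)(1+\bar D)$, and (3.7) becomes
$$\bar D\le o(1)+O(\delta^3)\max(u',0).$$
If $u'>b$, then $h'\ge b/3$. If $u'\le b$, then $\bar D=o(1)$ and $v\ge-o(1)$, so $\Delta=\lambda v+O(\delta^3|v|)+o(1)\ge-1$. This proves the claim.

When $\Delta\ge-1$, equation (3.1) gives $p'\le p$. When $h'\ge b/3$, the entry $p'\le Ue^{-b/3}$ is negligible. The induction is complete.

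Now $\varphi_Y=O(D/K)=O(\delta^6)$ and $d_Y=O(\delta^7)$, so $f_Y=O(\delta^6)$. By (3.2), all currents of $Y$ are $O(\delta^{9/2})$, and (3.5) gives the bound on its entries. By Lemma 3.3, $X$ is released within time $3\ln b$. Its currents are then $\delta^2+O(\delta^{9/2})$ for a time of at least $6\ln b$, and (3.5) gives the bound on its entries. □

At this point the taps have potentials at least $(2-o(1))\delta^5L$, and the pointer has potential $o(\delta^5L)$. Thus all sensors have $h>0$. The *third phase* starts here and ends at the first iterate at which all sensors have $h<0$.

**LEMMA 3.6.** *During the third phase, including its last iterate, $\tau=O(\Lambda^2)$. The potentials of consecutive taps differ by $(4+o(1))b$, and no tap has potential above $(4+o(1))\delta^5L$. Before the last iterate, the linear approximation has a negative entry.*

*Proof.* Use Lemma 3.2 with $f^*=\beta$ on both paths. By Lemma 3.5, initially $E=O(\delta^4\sqrt L)$. We show by induction, for $\tau\le\Lambda^3$, that this bound persists and that $|a_j-m_j|\le\delta^{9/4}$.

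The second bound and (3.3) give the claims about the taps. So at most one sensor has $|h|<b$, and we call it *active*. For the others, $c\le Ue^{-b}$ and $\Delta=O(L)$, so their total current is negligible. Up to negligible terms, each path therefore consists of at most two intervals of constant current, each with at least $\delta^3L$ edges. Since $\|\tilde a-m\|=O(E)$, we obtain
$$f_j-\beta=O\bigl(E/\sqrt{\delta^3L}\bigr)=O(\delta^{5/2})$$
for all $j$. Now (3.5) and Lemma 3.2 close the induction.

On both paths $a_\pm=\frac12+O(\beta)$ and $f=O(\beta)$. Moreover $s_K$ and $z_K$ are $O(K\beta+\delta^{9/2}L)=o(\beta L)$. So Lemma 3.3 applies. The path $X$ is already released, and $Y$ is released within time $O(\Lambda^2)$. Until then $\tilde w_Y=f_Y-\beta<0$, which is a negative entry.

Assume now that both paths are released. We have
$$\sigma_j=-\xi_j+O(\xi_j^2)+(-1)^j(f_j-\beta)/a_j .$$
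Let $h^*$ be the value that $h$ would have if all $a_j$ were equal to $m_j$. In that state the pointer has potential $(8+o(1))\delta^5L$, so $h^*\le-3\delta^5L$.

If a sensor is active, then up to negligible terms $f_j-\beta=-c\Delta$ below its tap, and $f_j-\beta=c\Delta$ below the pointer. Summing as in (3.3), and using $\|\xi\|^2=O(\delta^8L)$, we get for this sensor
$$(1+c\rho)\,\Delta=h^*-h+O(\delta^8L), \tag{3.8}$$
where $\rho>0$ is the sum $\sum'1/a_j$ over these edges. In particular $\Delta<0$. If no sensor is active, or if the current of the active one is negligible, then (3.8) holds for every sensor with $\rho=0$.

Before the last iterate some sensor has $h\ge0$. So in either case some sensor has $\Delta<0$, and its $\tilde q$ is negative.

Call a sensor *passed* if $h\le-b$. A passed sensor stays passed. If no sensor is active, this follows from (3.8). If one is active, then it has $h'<b$, and all passed sensors belong to lower taps, which have $h'<-b$.

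A sensor that is not passed is either active or has $h\ge b$. In both cases (3.1) gives $\sigma_q\le-\frac12$. Since $q\le U$, after a further time $O(\Lambda^2)$ every such sensor has $q\le L^{-12}$. From then on all sensor currents are negligible, and (3.8) gives
$$h'=(1-\alpha)h+\alpha\bigl(h^*+O(\delta^8L)\bigr)$$
for every sensor. As $h=O(\delta^5L)$, all $h$ are negative after a further time $O(1)$. So the phase ends at a time $O(\Lambda^2)$, within the range of the induction. □

**THEOREM 3.1.** *For every large $n$, there is a symmetric $n\times n$ 0–1 matrix with positive permanent and a number $k\ge n/(\ln n)^{O(1)}$ with the following property. In every bounded run with step sizes in $(0,1]$, each of the first $k$ iterates has error greater than $1/n$, and its linear approximation has a negative entry. In particular, Algorithm $\mathcal A$ needs at least $k$ iterations to reach error $1/n$ or to report a perfect matching.*

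*Proof.* Choose the largest $k$ with $b^7L=2kb^{13}\le n$, and take the matrix above.

By Lemmas 3.1 and 3.6, a sensor that changes from $h\ge0$ to $h'<0$ in the third phase has $|h'|=O(\Lambda^2)<b$. The values $h'$ of different sensors differ by more than $3b$. So at most one sensor makes this change in any step. All $k$ sensors have to make it, and hence the third phase does not end in fewer than $k$ iterations.

Before it ends, the linear approximation has a negative entry. In the first two phases this is $\tilde w_Y=f_Y-\delta^4$, and in the third phase it is given by Lemma 3.6. Furthermore, Lemmas 3.4–3.6 show that before this phase ends,
$$z_{\rm pointer}\le5\delta^5L .$$

Suppose that such an iterate has error at most $1/n$. Then every sensor has $p+q\le1/n$. Subtract the row sums of $R$ from those of $Q$, for the path $Y$. This gives
$$F+w\le\tfrac12-\delta^4+\frac{r}{nb^4}\le\tfrac12-\delta^4+\delta^5 .$$
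Now follow the row sums of $Y$ from vertex $L$ down to vertex 0. The accumulated deviation, including the sensor entries, is at most $(L+1+k)/n\le2\delta^7$. So all even entries are at least $\frac12+\delta^4-2\delta^5$, and all odd entries are at most $\frac12-\delta^4+2\delta^5$. By (3.3),
$$z_{\rm pointer}\ge\frac K2\,(4-o(1))\,\delta^4=(8-o(1))\,\delta^5L ,$$
a contradiction. □

**REMARK 3.1.** *The matrices depend only on $n$, and the proofs never use how the step sizes were found. Theorem 3.1 thus covers backtracking on the error, on any $\ell_p$ norm of the deviations and on the convex objective, as well as exact line search over $(0,1]$. Theorem 2.1(a) also covers line searches for these functions that may take steps longer than 1.*

**REMARK 3.2.** *There is no conflict with the local theorem of [7]. Our matrices have entries that lie in no perfect matching, so they are scalable only approximately. The Main Conjecture includes such matrices, and an application to matching has to handle them.*

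## 4 Conclusion

Fürer's Main Conjecture is false, and the failure is not due to his particular line search. On suitable 0–1 matrices, every bounded damped Newton run needs nearly linearly many iterations to reach the accuracy required for matching. A Newton step does pass information across the whole matrix. But it cannot anticipate entries that earlier steps have made tiny, and these entries can return one at a time.

The nearly linear bound is proved for error $1/n$ and step sizes at most 1. At constant error we have only the exponent $1/4$, and we do not know the correct one. Our theorems concern the Newton direction itself. They do not cover methods that modify it by a trust region or regularization, methods that interleave Sinkhorn steps, or the variant of [7] in which a nonlinear $g$ is applied to each entry, whose iterates are in general not scalings of the input. They also leave open the conjecture in [7] about random matrices.
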